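# Data-Driven Regression Estimation with Unknown Generalized Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regression with generalized additive noise, an unlabelled part of the covariates is exact and the rest is contaminated. Deconvolution estimators for this model use the contamination probability and the noise density. We show that neither is needed, even if both depend on the covariate and most of the sample is contaminated. On a cube, we assume that the regression function is Hölder smooth with nonvanishing gradient, that the exact covariates have an equally smooth positive density, and that the contamination has a given smoothness $\beta$. The regression error is independent and symmetric, and its unknown law is either ordinary smooth of order above $3/2$ or normal. One data-driven estimator then attains the minimax sup-norm rate, up to a factor $\ln n$ on one critical surface of parameters. For ordinary smooth errors the rate is polynomial, and for large enough $\beta$ it is the rate for uncontaminated data. For normal errors it is $(\ln n)^{-(\beta+1)/2}$. Adapting to $\beta$ as well is impossible in general.

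**Keywords:** Data-driven; Regression estimation; Generalized additive noise; Nonclassical measurement error; Minimax rate

## 1. Introduction

This paper asks how well a regression function can be estimated under generalized additive noise when only a smoothness bound for the noise is known. We observe $n$ i.i.d. copies of $(W,Y)$, where

$$Y=m(X)+\varepsilon,\qquad W=X+B\delta. \tag{1}$$

Here $X\in\mathbb R^d$ has density $f$, the indicator $B\in\{0,1\}$ is unobserved, and $\varepsilon$ is independent of $(X,B,\delta)$ with a symmetric density $q$. Put $\alpha(x)=P(B=1\mid X=x)$. Given $X=x$ and $B=1$, the noise $\delta$ has a density $g(\cdot\mid x)$. All of $m,f,\alpha,g,q$ are unknown. We call the model *classical* if $X,B,\delta$ are independent, and we write $u^{ft}(t)=\int u(x)e^{itx}dx$.

When $\alpha=0$, Eq. (1) is ordinary regression, for which Stone [1] found the sup-norm rate $(\ln n/n)^{s/(2s+d)}$ at smoothness $s$.

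When $\alpha=1$, it is errors-in-variables regression. Fan and Truong [2] found the rates for known classical noise. For unknown classical noise, Schennach and Hu [3] proved identification with a scalar covariate, outside a parametric family. Gassiat, Le Corff and Lehéricy [4] proved identification under tail and dependence conditions, with logarithmic rates for signals that have a density. For noise depending on $X$, Hu, Schennach and Shiu [5] identified monotone functions of a scalar covariate.

For $0<\alpha<1$, Hesse [6] and Lepski and Willer [7] studied density estimation with known $\alpha$ and $g$. An and Hu [8] observed that truthful answers put survey data in this case. Mou and Wu [9], our starting point, proposed a bandwidth rule for classical regression that does not use the smoothness of $m$. Their estimator divides by $1-\alpha+\alpha g^{ft}$, which must be known and free of zeros.

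Put $a=(1-\alpha)f$ and $k(w\mid x)=\alpha(x)g(w-x\mid x)$. Conditioning on $B$ shows that the density $p$ of $(W,Y)$ satisfies

$$\int e^{ity}p(w,y)\,dy=q^{ft}(t)\big[a(w)e^{itm(w)}+\Lambda_t(w)\big],\qquad \Lambda_t(w)=E\big[e^{itm(X)}k(w\mid X)\big]. \tag{2}$$

As a function of $w$, the first term in the bracket oscillates at frequency $t\nabla m$, while $\Lambda_t$ is as smooth as $k$ for every $t$. We use this difference to separate them.

Let $Q_r=[-r,r]^d$. Other cubes are handled by rescaling. The Hölder norm $\|u\|_r$ on $Q_3$ is the sum of the sup-norms of the derivatives of order at most $\lceil r\rceil-1$ and the $(r-\lceil r\rceil+1)$-Hölder constants of the highest ones. Fix $\beta>0$ and $L\ge2$. For $s\in(1,L]$ and $\gamma\in(3/2,L]\cup\{\infty\}$, the class $\mathcal P(s,\beta,\gamma)$ consists of the models (1) that satisfy the following conditions.

**(A1)** $\|m\|_s\le L$ and $\|a\|_s\le L$, and on $Q_3$ we have $a\ge1/L$ and $|\nabla m|\ge1/L$.

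**(A2)** $\|E[\theta(X)k(\cdot\mid X)]\|_\beta\le L$ for every complex measurable $\theta$ with $|\theta|\le1$.

**(A3)** If $\gamma<\infty$, then $q^{ft}\in C^1(0,\infty)$ and, for $t>0$,
$$q^{ft}(t)\ge L^{-1}(1+t)^{-\gamma},\qquad q^{ft}(t)+|t(q^{ft})'(t)|\le L(1+t)^{-\gamma}.$$
If $\gamma=\infty$, then $q$ is normal with standard deviation in $[1/L,L]$.

Condition (A2) holds whenever every $g(\cdot\mid x)$ has $\beta$-Hölder norm at most $L$ on $\mathbb R^d$. The noise may be biased or heteroscedastic. Condition (A3) holds with $\gamma=2$ for Laplace errors, and for any centered normal–Laplace mixture with positive Laplace weight. No regularity of $m$ or $f$ is required outside $Q_3$.

For $\gamma<\infty$, put $\mu=2\gamma-3$,
$$D_1=\frac{d+\mu(s-\beta)_+}{s},\qquad D_2=\frac{d+\mu}{\beta+1},\qquad
D=\begin{cases}\max\{D_1,D_2\},&s<\beta+1,\\[2pt] \dfrac ds+\dfrac{\mu}{\beta+1},&s\ge\beta+1.\end{cases}$$
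Define
$$\tau_n=\Big(\frac{\ln n}{n}\Big)^{1/(2+D)}\ \ (\gamma<\infty),\qquad \tau_n=(\ln n)^{-(\beta+1)/2}\ \ (\gamma=\infty). \tag{3}$$
The parameters are *critical* if $\gamma<\infty$, $s<\beta+1$ and $D_1=D_2$.

Theorems 1 and 3 show that, for large $L$, the minimax sup-norm rate on $Q_1$ is $\tau_n$. It is attained by an estimator that uses only $\beta$ and $L$. At critical parameters our bounds differ by a factor $\ln n$. We know of no earlier minimax rate for a continuous covariate with unknown nonclassical noise and no instruments, replicates or validation data.

Several ideas come from related problems. Cai and Jin [10] recovered the null component of a Gaussian mixture from high frequencies of its characteristic function. Kotekal and Gao [11] and Diakonikolas et al. [12] treated a location parameter under arbitrary mean shifts. Our lower bounds match low frequencies, as in [10, 11]. Our rule follows the minimum distance method of Yatracos [13] and Donoho's [14] idea of taking the simplest law near the data. Liu and Gao [15] studied the cost of joint adaptation in contaminated density estimation. The main new step here is the stability estimate in Lemma 4.

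## 2. Data-Driven Estimation

In this section we prove that two models which fit the same data have close regression functions, and we deduce a selecting rule.

We write $A\lesssim A'$ if $A\le CA'$, with $C$ depending only on $d,L,s,\beta,\gamma$ and fixed auxiliary functions. We write $A\sim A'$ if both directions hold. Put $C_0=8L$ and $K_h=h^{-d}K(\cdot/h)$.

Fix a real even Schwartz function $\Phi$ with $\Phi^{ft}=1$ on $|\xi|\le1$ and $\Phi^{ft}=0$ on $|\xi|\ge2$. Let $\Psi=\Phi-\Phi_2$, so that $\Psi^{ft}=0$ on $|\xi|\le1/2$. Taylor's formula gives
$$\|u-\Phi_h*u\|_\infty\lesssim h^r\|u\|_{C^r(\mathbb R^d)}. \tag{4}$$
Fix smooth cutoffs $\zeta,\zeta_1$ with values in $[0,1]$. The first equals 1 on $Q_1$ and is supported in $Q_2$. The second equals 1 on $Q_{5/2}$ and is supported in $Q_3$.

For functions of $t>0$, define
$$[F]_b=\sup_\chi\Big|\int\chi(v)F(v/b)\,dv\Big|,\qquad |G|_b=\sup_{1/b\le t\le2/b}\big(|G(t)|+|tG'(t)|\big),$$
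where $\chi$ runs over complex functions supported in $[1,2]$ with $\|\chi\|_{C^1(\mathbb R)}\le1$. Then $[GF]_b\lesssim|G|_b[F]_b$.

Let $\mathcal S$ be the family of sets $\{(w,y):w\in I,\ y-\ell(w)\in I'\}$. Here $I\subset Q_3$ is a box, $I'$ is a bounded interval, and $\ell$ is a polynomial of degree at most $L$. These sets are defined by boundedly many polynomial inequalities of bounded degree, so $\mathcal S$ has a finite VC dimension $v_0$. Put
$$\rho(P,P')=\sup_{S\in\mathcal S}\big|\sqrt{P(S)}-\sqrt{P'(S)}\big|,\qquad r_n=2\sqrt{\frac{v_0\ln(2n+1)+\ln(4n)}{n}}.$$
We use the same letter for a model and its law of $(W,Y)$. The empirical law is $P_n$.

**Lemma 1** With probability at least $1-2/n$, we have $\rho(P_n,P)\le r_n$.

**Proof** The relative deviation inequalities [16, Theorem 5.1], with Sauer's lemma, give the bounds $P(S)-P_n(S)\le r_n\sqrt{P(S)}$ and $P_n(S)-P(S)\le r_n\sqrt{P_n(S)}$. Each holds for all $S\in\mathcal S$ with probability at least $1-1/n$. Divide by $\sqrt{P(S)}+\sqrt{P_n(S)}$. ∎

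In Lemmas 2–4 we assume that
$$P\in\mathcal P(s,\beta,\gamma),\qquad \tilde P\in\mathcal P(\tilde s,\beta,\tilde\gamma),\qquad \tilde s\ge s,\qquad \rho(P,\tilde P)\le6r_n. \tag{5}$$
A tilde marks the objects of the second model. All of $m,a,\tilde m,\tilde a$ have $s$-Hölder norms $\lesssim1$. If $\gamma=\infty$, we lower $s$ so that $1<s<\beta+1$, which does not change $\tau_n$.

Keeping the numbers $s,\gamma,\tau_n$ fixed, interchange the models if necessary so that $q$ is the rougher error density. This means the one with smaller index, or smaller variance if both are normal. By (A3), the ratio $R=\tilde q^{ft}/q^{ft}$ is real, and for $0<b\le C_0^2$,
$$|R|_b\lesssim1,\qquad |1/q^{ft}|_b\lesssim\Gamma(b):=\begin{cases}b^{-\gamma},&\gamma<\infty,\\ \exp(3L^2/b^2),&\gamma=\infty.\end{cases} \tag{6}$$
Define
$$H_t=ae^{itm}-R(t)\tilde ae^{it\tilde m},\qquad N(h,b)=r_nh^{-d/2}b^{1/2}\Gamma(b).$$

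We distinguish two cases, with $\eta>0$ a small fixed number.

- *Case I:* $\gamma<\infty$ and $s>\beta+1$. Put $s_0=s$. A pair $(h,b)$ is *coarse* if $b^{1-\eta}\le h\le b^\eta$.
- *Case II:* all other parameters. Put $s_0=\min\{s,2\}$. A pair is *coarse* if $h=C_0b$, and *fine* if $C_0h\le b$.

For $x\in Q_2$, let $\ell_x,\tilde\ell_x$ be the Taylor polynomials of $m,\tilde m$ at $x$ of degree $\lceil s_0\rceil-1$. They are affine in Case II. Their remainders on $Q_3$ are $O(|w-x|^{s_0})$.

**Lemma 2** Let $x\in Q_2$, $\ell\in\{\ell_x,\tilde\ell_x\}$, $h\le1$ and $b\le C_0^2$. Suppose that $(h,b)$ is coarse and $K=\Phi$, or that it is fine and $K=\Psi$. For a family $u_t(w)$, write
$$(Tu)(t)=\int K_h(w-x)e^{-it\ell(w)}u_t(w)\,dw.$$
Then
$$[T(\zeta H)]_b\lesssim\min\{h,b\}^\beta+N(h,b), \tag{7}$$
and the same holds with $\zeta_1$ in place of $\zeta$.

**Proof** Put $Z_t=\Lambda_t-R(t)\tilde\Lambda_t$. We first show that $[T(\zeta(H+Z))]_b\lesssim N(h,b)$.

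The densities $p,\tilde p$ are bounded on $Q_3\times\mathbb R$. Hence (5) gives $|P(S)-\tilde P(S)|\lesssim r_n(|I||I'|)^{1/2}$ for $S\in\mathcal S$. Restrict $P-\tilde P$ to $Q_3\times\mathbb R$, and take its image under
$$(w,y)\mapsto\big((w-x)/h,\ (y-\ell(w))/b\big).$$
The image gives mass $O(r_n(h^db)^{1/2})$ to every box with sides at most 2. A smooth function supported in such a box is a mixture of indicators of sub-boxes, weighted by its mixed derivative $\partial_1\cdots\partial_{d+1}$.

Fix $\chi_0\in C_c^\infty(\mathbb R)$ equal to 1 on $[1,2]$. A smooth partition of unity and the rapid decay of $K$ and $\chi_0^{ft}$ now give
$$\Big|\int\zeta(w)K_h(w-x)\,\chi_0^{ft}\Big(\frac{y-\ell(w)}b\Big)\,d(P-\tilde P)\Big|\lesssim r_nh^{-d/2}b^{1/2}.$$
This remains true when any constant is added to $\ell$. For $\chi$ as in the definition of $[\cdot]_b$, we have $\chi^{ft}=(2\pi)^{-1}\chi^{ft}*\chi_0^{ft}$ and $\|\chi^{ft}\|_{L^1}\lesssim1$. So the same bound holds with $\chi$ in place of $\chi_0$. By Eq. (2), it says that
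$$[q^{ft}\,T(\zeta(H+Z))]_b\lesssim r_nh^{-d/2}b^{1/2}.$$
Dividing by $q^{ft}$ and using (6) proves the first claim.

It remains to show that $|T(\zeta Z)(t)|\lesssim\min\{h,b\}^\beta$ for $1/b\le t\le2/b$. By (A2), the function $u=\zeta Z_t$ is bounded in $C^\beta(\mathbb R^d)$.

In Case II, multiplication by $e^{-it\ell}$ shifts the spectrum of $K_h(\cdot-x)$ by a vector of length between $1/(Lb)$ and $2L/b$. The shifted spectrum avoids $|\xi|<1/(4h)$ for a fine pair, and $|\xi|<1/(2Lb)$ for a coarse pair. We may therefore subtract $\Phi_{8h}*u$ or $\Phi_{4Lb}*u$, respectively, from $u$ without changing the integral. Then (4) gives the bound.

In Case I, replace $u$ by $\Phi_{8Lb}*u$, at cost $O(b^\beta)$. The new function is bounded. It is also a superposition of waves $e^{i\xi w}$ with $|\xi|\le1/(4Lb)$ and total weight $O(b^{-d})$. Cut $\Phi_h(\cdot-x)$ off smoothly to a ball of fixed radius on which a directional derivative of $\ell$ is at least $1/(2L)$. This costs $O(h^l)$ for every $l$. On that ball, the same derivative of $\ell(w)-\xi w/t$ is at least $1/(4L)$. Integrating by parts $l$ times bounds the contribution of each wave by $O((b/h)^l)$. The total is $O(b^\beta+h^l+b^{-d}(b/h)^l)$, which is $O(b^\beta)$ for large $l$. ∎

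Next we choose the scales. They are used only in the proof.

**Lemma 3** For every $\kappa>0$ and all large $n$, there are coarse pairs $(h_*,b_*)$ and $(h_0,b_0)$ tending to zero, and fine pairs $(h_j,b_j)$ for $1\le j\le J$, such that $h_j=2^{-j}h_0$, $b_0\le b_j\le C_0^2$, and
$$\frac{h_*^{s_0}}{b_*}+\frac{h_0^{s_0}}{b_0}+N(h_*,b_*)\to0,\qquad \sum_{j=0}^J\frac{b_*}{b_j}\le\kappa. \tag{8}$$
Moreover,
$$\Sigma:=h_J^s+b_0^{\beta+1}+b_0N(h_0,b_0)+\sum_{j=1}^J\Big(b_jh_j^\beta+h_j^sb_j^{\beta+1-s}+b_jN(h_j,b_j)\Big)$$
is at most $C(\kappa)\tau_n$, or $C(\kappa)\tau_n\ln n$ for critical parameters.

**Proof** Write $\tau=\tau_n$. First let $\gamma<\infty$, so that $bN(h,b)\sim\tau^{1+D/2}h^{-d/2}b^{-\mu/2}$.

If $s\ge\beta+1$, take $J=0$ and $b_0=\tau^{1/(\beta+1)}$. Take $h_0=\tau^{1/s}$ if $s>\beta+1$, and $h_0=C_0b_0$ if $s=\beta+1$. Then $\Sigma\lesssim\tau$.

If $s<\beta+1$, begin with
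$$u_0=\frac1{\beta+1},\qquad u_1=\frac1s,\qquad u_2=\frac{(s-\beta)_+}s,$$
which satisfy $0\le u_2<u_0<u_1<1$. Take
$$b_0=\tau^{u_0},\quad h_0=C_0b_0,\quad J=\lceil(u_1-u_0)\log_2(1/\tau)\rceil,\quad b_j=C_0^2\tau^{u_0+(u_2-u_0)j/J}\ \ (j\ge1).$$
Each of the three summands in $\Sigma$ is $\sim\tau^{e(j/J)}$ for an affine function $e$. The three values $e(0)$ are $1$, $1$ and $1+(D-D_2)/2$. The first two values $e(1)$ are at least 1, and the third is $1+(D-D_1)/2$. Hence $\Sigma\lesssim\tau\ln n$.

If $D_1>D_2$, increase $u_0$ slightly, so that all three values $e(0)$ exceed 1. If $D_2>D_1$, increase $u_1$ slightly, so that all three values $e(1)$ exceed 1. The values at the other endpoint do not change. Since $J\sim\ln(1/\tau)$, the sums are then dominated by geometric series, and $\Sigma\lesssim\tau$.

In all these cases, $h_0^{s_0}/b_0$ and $N(h_0,b_0)\lesssim\tau/b_0$ are bounded by positive powers of $\tau$. Take $b_*=b_0\tau^\eta$, with $h_*=h_0$ in Case I and $h_*=C_0b_*$ in Case II. For small $\eta$, both pairs are coarse and (8) holds.

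Now let $\gamma=\infty$. Take $b_*=4L(\ln n)^{-1/2}$ and $b_0=Ab_*$ for a large constant $A$, with $h_*=C_0b_*$ and $h_0=C_0b_0$. Let $J$ be the first index with $h_J^s\le\tau$. For $j\ge1$, put
$$b_j=C_0^22^{\nu j}b_0,\qquad\text{where}\quad 0<\nu<\min\{\beta,\ s/(\beta+1-s)\}.$$
Then $b_J\to0$, and the first two summands in $\Sigma$ decrease geometrically from $O(b_0^{\beta+1})$. Since $\Gamma(b_*)=n^{3/16}$, every term containing $N$ is $O(n^{-1/4})$. Finally, $\sum_jb_*/b_j\lesssim1/A$. ∎

**Lemma 4** Under (5) and for all large $n$, we have $\sup_{Q_1}|m-\tilde m|\lesssim\tau_n$. For critical parameters the bound is $\tau_n\ln n$.

**Proof** Put $\Delta=m-\tilde m$ and use the scales of Lemma 3. The constants below do not depend on $\kappa$, which is chosen at the end.

*Step 1: a first bound on $\Delta$.* Fix $x\in Q_2$ and apply Lemma 2 with $\zeta_1$, $\ell_x$ and $(h_*,b_*)$. By (8), we have $T(\zeta_1ae^{itm})=a(x)+o(1)$ uniformly for $t\le2/b_*$, and the right side of (7) tends to zero. Since $|R|_{b_*}\lesssim1$ and $|\chi^{ft}(z)|\lesssim(1+|z|)^{-1}$,
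$$1\lesssim[T(\zeta_1\tilde ae^{it\tilde m})]_{b_*}\lesssim\int_{Q_3}\frac{|\Phi_{h_*}(w-x)|}{1+|\tilde m(w)-\ell_x(w)|/b_*}\,dw.$$
Replacing $\tilde m$ by $\tilde\ell_x$ changes the integral by $O(h_*^{s_0}/b_*)=o(1)$. Thus the polynomial $\pi(u)=(\tilde\ell_x-\ell_x)(x+h_*u)/b_*$ satisfies $\int|\Phi|(1+|\pi|)^{-1}\gtrsim1$.

This bounds the coefficients of $\pi$. Indeed, an unbounded sequence of polynomials of bounded degree has a subsequence that converges, after normalization, to a nonzero polynomial. Along it the integral tends to zero by dominated convergence. As $\pi(0)=-\Delta(x)/b_*$, we obtain
$$\sup_{Q_2}|\Delta|\lesssim b_*. \tag{9}$$

*Step 2: linearization.* Fix a smooth probability density $\chi_1$ supported in $[1,2]$. Define
$$c=\int\chi_1(v)R(v/b_0)\,dv,\quad U=\zeta(a-c\tilde a),\quad V=\zeta a\Delta,\quad \Theta=b_0\|U\|_\infty+\|V\|_\infty.$$
The functions $U,V$ are real and bounded in $C^s(\mathbb R^d)$. We have the identity
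$$\zeta H_t=e^{it\tilde m}\big[U+\zeta a(e^{it\Delta}-1)\big]-(R(t)-c)\,\zeta\tilde ae^{it\tilde m}.$$
From now on take $\ell=\tilde\ell_x$, and put $G=T(\zeta\tilde ae^{it\tilde m})$.

Let $b\ge b_0$ and $1/b\le t\le2/b$. The bracket above is $O(\Theta/b_0)$. By (9), it equals $U+itV+O(b_*\Theta/b^2)$. Also $|e^{it(\tilde m-\ell)}-1|\lesssim|w-x|^{s_0}/b$. Therefore
$$T(\zeta H)=-(R-c)G+O(\Theta/b_0), \tag{10}$$
$$T(\zeta H)=K_h*U(x)+itK_h*V(x)-(R-c)G+O\Big(\frac\Theta b\Big(\frac{h^{s_0}}{b_0}+\frac{b_*}b\Big)\Big). \tag{11}$$
The same Taylor bound, applied also to $tG'(t)$, gives
$$\big|G-K_h*(\zeta\tilde a)(x)\big|_b\lesssim h^{s_0}/b. \tag{12}$$

*Step 3: comparison of the two error laws.* We claim that
$$[R-c]_{b_j}\lesssim\Theta/b_0+b_j^\beta+N(h_j,b_j),\qquad 0\le j\le J. \tag{13}$$
If $b_j$ exceeds a small fixed constant, this follows from $|R-c|\lesssim1$. Otherwise take $x=0$ and $K=\Phi$, with the coarse pair $(h_0,b_0)$ if $j=0$ and $(C_0b_j,b_j)$ if $j\ge1$. By (12) and $\tilde a(0)\ge1/L$, we have $|1/G|_{b_j}\lesssim1$. Combine (7) with (10) and divide by $G$. Since $N$ decreases in $h$, this gives (13).

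*Step 4: the coarse scale.* Take $x\in Q_2$, $K=\Phi$ and the pair $(h_0,b_0)$. Put $t=v/b_0$ in (11) and integrate against $\chi_1(v)$. By the choice of $c$, any constant may be subtracted from $G$. So (12) shows that $(R-c)G$ contributes $O\big((h_0^{s_0}/b_0)[R-c]_{b_0}\big)$. The term in $U$ is real and the term in $V$ is imaginary, so they are bounded separately. With (7) and (13), we get
$$b_0|\Phi_{h_0}*U(x)|+|\Phi_{h_0}*V(x)|\lesssim b_0^{\beta+1}+b_0N(h_0,b_0)+\Big(\frac{h_0^{s_0}}{b_0}+\frac{b_*}{b_0}\Big)\Theta. \tag{14}$$

*Step 5: the fine scales.* Take $x\in Q_2$, $K=\Psi$ and $(h,b)=(h_j,b_j)$ with $j\ge1$. Then
$$|G|_b\lesssim\min\{h^{s_0}/b,\ (h/b)^s\}. \tag{15}$$
The first bound follows from (12) and $|\Psi_h*(\zeta\tilde a)|\lesssim h^s$.

For the second, put $\vartheta(u)=t(\zeta_1\tilde m-\ell)(x+bu)$ and $\Omega(u)=(\zeta\tilde a)(x+bu)e^{i\vartheta(u)}$. Then $G=\int\Psi_{h/b}\,\Omega$ and $tG'=i\int\Psi_{h/b}\,\vartheta\Omega$. We have $\vartheta(0)=0$, and $\nabla\vartheta$ is bounded in $C^{s-1}(\mathbb R^d)$ because $tb\le2$. Hence $\Omega$ and $\vartheta\Omega$ differ from their Taylor polynomials at 0 by $O((1+|u|)|u|^s)$. Since $\Psi$ annihilates polynomials, (15) follows.

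Integrate (11) against $\chi_1$ again. In the product $|G|_b[R-c]_b$, use the first bound of (15) for the term $\Theta/b_0$ of (13), and the second bound for the other two terms. As $b_0\le b_j$, this gives
$$b_0|\Psi_{h_j}*U(x)|+|\Psi_{h_j}*V(x)|\lesssim b_jh_j^\beta+h_j^sb_j^{\beta+1-s}+b_jN(h_j,b_j)+\Big(\frac{h_j^{s_0}}{b_0}+\frac{b_*}{b_j}\Big)\Theta. \tag{16}$$

*Step 6: summation.* We have $\Phi_{h_J}=\Phi_{h_0}+\sum_{j=1}^J\Psi_{h_j}$, and $U,V$ vanish outside $Q_2$. Adding (14) and (16), and using (4) and (8), yields
$$\Theta\le C\Sigma+C\big(h_0^{s_0}/b_0+\kappa\big)\Theta.$$
Choose $\kappa=1/(4C)$. For large $n$ we get $\Theta\le2C\Sigma$. Finally, $|\Delta|\le L|V|\le L\Theta$ on $Q_1$. ∎

We now give the selecting rule. For $s\in(1,L]$, consider all models $\tilde P\in\mathcal P(\tilde s,\beta,\tilde\gamma)$, with any $\tilde s\in[s,L]$ and any $\tilde\gamma$, that satisfy $\rho(P_n,\tilde P)\le r_n$. Let $\mathcal M_s$ be the closure in $C(Q_1)$ of their regression functions. These sets decrease in $s$ and are compact by the Arzelà–Ascoli theorem, so the nonempty ones have a common point. Select
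$$\hat m\in\bigcap\{\mathcal M_s:\mathcal M_s\ne\emptyset\}, \tag{17}$$
and put $\hat m=0$ if all of them are empty. Thus $\hat m$ is a smoothest regression function compatible with the data.

To make the choice measurable, fix a sequence of model laws that is dense in total variation. Replace $P_n$ by the first term within $\rho$-distance $2r_n$ of it, and use the radius $3r_n$. If there is no such term, put $\hat m=0$. The choice then depends only on the index of that term.

**Theorem 1** The estimator (17) uses only $\beta$ and $L$. For every $s\in(1,L]$ and $\gamma\in(3/2,L]\cup\{\infty\}$ there is a constant $C$ such that, for all large $n$,
$$\sup_{P\in\mathcal P(s,\beta,\gamma)}P\Big[\sup_{Q_1}|\hat m-m|>C\tau_n\Big]\le\frac2n.$$
For critical parameters, $\tau_n$ is replaced by $\tau_n\ln n$.

**Proof** On the event of Lemma 1, the true $m$ belongs to $\mathcal M_s$, and therefore so does $\hat m$. Every model used to define $\mathcal M_s$ satisfies (5), in either version of the rule. Apply Lemma 4 and pass to the closure. ∎

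**Corollary 1** If $\gamma<\infty$, $\beta\ge s$ and $\beta+1>s(1+\mu/d)$, then $\hat m$ attains the uncontaminated rate $(\ln n/n)^{s/(2s+d)}$ on $\mathcal P(s,\beta,\gamma)$.

**Proof** Here $D=D_1=d/s>D_2$. ∎

For example, take $d=1$, $s=2$ and Laplace regression errors. Then any $\beta>3$ suffices. Under (A1), normal measurement noise of unknown mean and variance may affect any fixed fraction $\alpha<1$ of the sample without changing the rate. No condition on the zeros of $1-\alpha+\alpha g^{ft}$ is needed.

Identification alone requires no smoothness.

**Theorem 2** Suppose that two models (1) give the same law of $(W,Y)$. In each of them, assume that $P(B=0)>0$, that $q^{ft}$ has no zeros, and that $m(X)$ has no atoms. Then $a=c\tilde a$ a.e. for some $c>0$, and $m=\tilde m$ a.e. on $\{a>0\}$.

**Proof** By symmetry and continuity, $R=\tilde q^{ft}/q^{ft}$ is positive. By Eq. (2), for a.e. $w$ and all $t$,
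$$a(w)e^{itm(w)}+\Lambda_t(w)=R(t)\big[\tilde a(w)e^{it\tilde m(w)}+\tilde\Lambda_t(w)\big].$$
For a.e. $w$, the functions $\Lambda_t(w)$ and $\tilde\Lambda_t(w)$ are Fourier transforms of finite measures without atoms. By Wiener's theorem, they tend to zero as $t\to\infty$ along a set of density one. All limits below are taken along such sets.

Take moduli at one such point where $\tilde a>0$. This shows that $R(t)$ tends to a constant $c\ge0$. Hence $ae^{itm}-c\tilde ae^{it\tilde m}\to0$ at a.e. $w$. So $a=c\tilde a$, and $c>0$ because $\int a>0$. Where $a>0$ we get $e^{it(m-\tilde m)}\to1$, which forces $m=\tilde m$. ∎

Some condition against flatness is necessary. Let $X$ be uniform on two disjoint equal cubes, on which $m$ equals 0 and 1 respectively. Record the first cube exactly, and replace each point of the second by a uniform draw from the first. Exchanging the two values of $m$ leaves the law of $(W,Y)$ unchanged.

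## 3. Lower Bounds

In this section we show that the rates (3) cannot be improved, and that the rule cannot in general do without $\beta$. We take $L$ large enough in terms of $d$, the smoothness indices and, in Theorem 3(b), $\alpha$. Constants may also depend on the fixed $q$ and $\alpha$.

**Theorem 3** There is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\check m}\ \sup_{P\in\mathcal P(s,\beta,\gamma)}P\Big[\sup_{Q_1}|\check m-m|\ge c\tau_n\Big]\ge\frac12,$$
where the infimum is over all estimators. This remains true in the following subclasses.

(a) For $\gamma<\infty$: the density $q$ is known, and is any fixed density satisfying (A3).

(b) For $\gamma=\infty$: the model is classical, $q$ is standard normal, and $\alpha\in(0,1)$ is any known constant.

**Proof** (a) Let $\lambda\ge0$ be a function on $Q_3\times\mathbb R$ of mass at most $1/2$. It defines a model as follows.

- With probability $1/2$, let $B=0$ and let $X$ be uniform on $Q_3$. Thus $a=a_0:=6^{-d}/2$ there.
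- On $\{B=1\}$, draw $(W,z)$ from the subdensity $\lambda$. Put $X_1=4+e^z$, and let the other coordinates of $X$ be uniform on $[0,1]$. Define $m(x)=\ln(x_1-4)$ for $x_1>4$, so that $m(X)=z$.
- Put the remaining mass, with $B=0$, on a cube in $\{x_1<-4\}$, where $m=0$.

Condition (A2) holds if the map $w\mapsto\lambda(w,\cdot)\in L^1(\mathbb R)$ has $\beta$-Hölder norm at most $L$.

Write $\tau=\tau_n$ and choose
$$(h,b)=\begin{cases}(\tau^{1/s},\ \tau^{1/(\beta+1)}),&s\ge\beta+1,\\ (\tau^{1/s},\ \tau^{(s-\beta)_+/s}),&s<\beta+1,\ D_1\ge D_2,\\ (\tau^{1/(\beta+1)},\ \tau^{1/(\beta+1)}),&s<\beta+1,\ D_1<D_2.\end{cases}$$
Then $h^db^\mu=\tau^D$, $\tau\le h^s$ and $\tau\le b^{\beta+1}$. We also have
$$\tau\le b\min\{h,b\}^\beta, \tag{18}$$
except in the second line when $\beta>s$. In that exceptional case $b=1$, and we put $\omega=0$. Otherwise let $\omega$ be the one-dimensional version of $\Phi$. Let $\varpi(z)=(1+z^2)^{-1}$. For these two functions, the subscript $b$ means $b^{-1}\omega(\cdot/b)$ and $b^{-1}\varpi(\cdot/b)$.

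Take $2h$-separated points $x_1,\dots,x_M\in Q_1$ with $M\sim h^{-d}$. Take a smooth $\psi$ supported in the unit ball with $\psi(0)=1$. On $Q_3$, define
$$m_0(w)=w_1,\qquad m_j(w)=w_1+\kappa\tau\psi((w-x_j)/h),$$
$$\lambda_0=c_0\Big[\varpi(z)+\frac\tau b\varpi_b(z-w_1)\Big],\qquad v_j=a_0\big[\omega_b(z-m_j(w))-\omega_b(z-w_1)\big],\qquad \lambda_j=\lambda_0-v_j.$$
First $c_0$ and then $\kappa$ are chosen small. Condition (A1) holds because $\tau\le h^s$.

We have $\int v_j\,dz=0$. Writing $v_j$ as an integral of $\omega_b'$ and using $\tau\le b$ gives, for every multi-index $\nu$,
$$|v_j|\lesssim\kappa\frac\tau b\varpi_b(z-w_1),\qquad \int|\partial_w^\nu v_j|\,dz\lesssim\kappa\frac\tau b\min\{h,b\}^{-|\nu|}. \tag{19}$$
So $\lambda_j\ge0$, and it has the same mass as $\lambda_0$. By (18), (19) and interpolation, the $L^1$-valued $\beta$-Hölder norm of $v_j$ is $O(\kappa)$. That of $\lambda_0$ is $O(c_0(1+\tau b^{-1-\beta}))=O(c_0)$. Hence the models $P_j$ defined by $(m_j,\lambda_j)$ lie in $\mathcal P(s,\beta,\gamma)$.

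The densities $p_j$ and $p_0$ differ only for $|w-x_j|\le h$. There, the Fourier transform in $y$ of their difference is
$$a_0\,q^{ft}(t)\big(1-\omega^{ft}(bt)\big)\big(e^{itm_j(w)}-e^{itw_1}\big).$$
This function and its $t$-derivative are $O(\kappa\tau(1+|t|)^{1-\gamma})$. Outside the exceptional case, both vanish for $|t|<1/b$. Also $p_0\ge c_0\,\varpi*q\gtrsim\varpi(y)$ on $Q_3\times\mathbb R$. By Parseval's identity,
$$\chi^2(P_j,P_0)\lesssim\iint(1+y^2)|p_j-p_0|^2\lesssim\kappa^2\tau^2h^db^\mu=\kappa^2\tau^{2+D}. \tag{20}$$
Since $\ln M\sim\ln n$, a small $\kappa$ makes each Kullback divergence between $P_j^{\otimes n}$ and $P_0^{\otimes n}$ at most $(\ln M)/10$. The functions $m_j$ are $\kappa\tau$-separated on $Q_1$. Under these two conditions, [17, Theorem 2.5] shows that every estimator errs by at least $\kappa\tau/2$ under some $P_j$, with probability at least $4/5-o(1)$.

(b) Let $b\le1$ and $\tau=\kappa b^{\beta+1}$. Let $\phi$ be the density proportional to $(1+|u|^2)^{-d}$, and put
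$$g_0=(1-b^\beta)\phi+b^\beta\phi_b,\qquad g_1=g_0+\frac{1-\alpha}\alpha\big[\Phi_b-\Phi_b(\cdot-\tau e_1)\big].$$
The last bracket has integral zero and is $O(\kappa b^\beta\phi_b)$. So $g_1$ is a density for small $\kappa$.

In the first model, take $X\sim N(0,I)$, $m(x)=x_1$ and $\delta\sim g_0$. In the second, take $X\sim N(\tau e_1,I)$, $m(x)=x_1-\tau$ and $\delta+\tau e_1\sim g_1$. The $\nu$-th derivative of $g_i-(1-b^\beta)\phi$ has $L^1$ norm $O(b^{\beta-|\nu|})$. Since $f$ is bounded, (A2) holds in both models. Conditions (A1) and (A3) are clear.

Let $p^\circ$ be the nondegenerate normal density of $(X,Y)$ in the first model. The two densities of $(W,Y)$ differ by $(1-\alpha)$ times the difference of two translates of $p^\circ-\Phi_b*_wp^\circ$. This function has Fourier transform $(1-\Phi^{ft}(b\xi))(p^\circ)^{ft}(\xi,t)$, whose $H^{d+1}$ norm is $O(e^{-c_1/b^2})$ for some $c_1>0$. Its $L^1$ norm therefore satisfies the same bound.

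Take $b^2=c_1/(2\ln n)$. The total variation distance between the two samples tends to zero, while the regression functions differ everywhere by $\tau\sim\tau_n$. The two-point bound completes the proof. ∎

**Theorem 4** Let $\gamma<\infty$, $1\le\beta<\beta'$ and $\beta'+1\le s<s'$. Put $D=d/s+\mu/(\beta+1)$. There is $c>0$ such that, for large $n$, every estimator satisfies
$$\sup_{P\in\mathcal P(s',\beta,\gamma)\,\cup\,\mathcal P(s,\beta',\gamma)}P\Big[\sup_{Q_1}|\check m-m|\ge cn^{-1/(2+D)}\Big]\ge\frac13.$$
This rate is slower by a power of $n$ than the minimax rate of either class.

**Proof** Use $m_0,m_1,v_1$ from the proof of Theorem 3(a), now with $\tau=n^{-1/(2+D)}$. Since $\beta\ge1$, we have $\tau\le b^2$. So (19) gives $|v_1|\lesssim\kappa\varpi(z)$. For small $\kappa$, the pair $(m_0,\ c_0\varpi+v_1)$ therefore defines a model in $\mathcal P(s',\beta,\gamma)$. The pair $(m_1,\ c_0\varpi)$ defines a model in $\mathcal P(s,\beta',\gamma)$.

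Their densities differ by the same function as in (20), and both are $\gtrsim\varpi(y)$ on $Q_3\times\mathbb R$. Hence $n\chi^2\lesssim\kappa^2$, and the two-point bound proves the inequality for small $\kappa$. Finally, both $d/s'+\mu/(\beta+1)$ and $d/s+\mu/(\beta'+1)$ are smaller than $D$. ∎

## 4. Conclusion

Under (A1)–(A3), an unlabelled positive fraction of exact covariates can replace knowledge of the contamination probability and the noise law. This holds in every dimension and for noise that depends on the covariate. The minimax rate is (3), apart from a possible factor $\ln n$ at critical parameters. Smoother measurement noise makes this problem easier, which reverses the usual order in deconvolution. With ordinary smooth regression errors and smooth enough noise, the uncontaminated rate is recovered.

Two further limitations remain. The rule (17) searches an infinite-dimensional class, and we give no efficient algorithm for it. Also, the polynomial lower bounds use contamination that depends on $X$. When $D>d/s$, we do not claim that they are sharp for the classical submodel.

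## References

[1] Stone, C.J.: Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040–1053 (1982).

[2] Fan, J., Truong, Y.K.: Nonparametric regression with errors in variables. Ann. Statist. 21, 1900–1925 (1993).

[3] Schennach, S.M., Hu, Y.: Nonparametric identification and semiparametric estimation of classical measurement error models without side information. J. Amer. Statist. Assoc. 108, 177–186 (2013).

[4] Gassiat, É., Le Corff, S., Lehéricy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Statist. 50, 303–323 (2022).

[5] Hu, Y., Schennach, S.M., Shiu, J.-L.: Identification of nonparametric monotonic regression models with continuous nonclassical measurement errors. J. Econometrics 226, 269–294 (2022).

[6] Hesse, C.H.: Deconvolving a density from partially contaminated observations. J. Multivariate Anal. 55, 246–260 (1995).

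[7] Lepski, O., Willer, T.: Oracle inequalities and adaptive estimation in the convolution structure density model. Ann. Statist. 47, 233–287 (2019).

[8] An, Y., Hu, Y.: Well-posedness of measurement error models for self-reported data. J. Econometrics 168, 259–269 (2012).

[9] Mou, J., Wu, C.: A data driven selecting rule for the bandwidth of regression estimation with generalized additive noise.

[10] Cai, T.T., Jin, J.: Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Ann. Statist. 38, 100–145 (2010).

[11] Kotekal, S., Gao, C.: Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350 (2024).

[12] Diakonikolas, I., Iakovidis, G., Kane, D.M., Liu, S.: Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130 (2026).

[13] Yatracos, Y.G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist. 13, 768–774 (1985).

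[14] Donoho, D.L.: One-sided inference about functionals of a density. Ann. Statist. 16, 1390–1420 (1988).

[15] Liu, H., Gao, C.: Density estimation with contaminated data: minimax rates and theory of adaptation. arXiv:1712.07801 (2017).

[16] Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM Probab. Stat. 9, 323–375 (2005).

[17] Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009).
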